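# SHANNON SAMPLES AND THE NUMBER OF GAUSSIAN NODES: SHARP BERNSTEIN INEQUALITIES IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

JANUARY, 2027

## ABSTRACT

We determine how many Shannon samples a Gaussian network with $m$ nodes can replace. In dimension $n\ge2$ the answer is of order $m^n$ when each node has its own width, and of order $m^{1+n/2}$ when all nodes share one width. Equivalently, the best constants in the Bernstein inequality on the critical Besov scale have exact orders $m^s$ and $m^{s(1/2+1/n)}$. No bound on the weights and no separation of the centers is assumed. As a consequence, the sampled spectrum of any given mapping yields a lower bound, with the best possible exponent, for the number of nodes needed to approximate it.

## INTRODUCTION

Fang ([1]) proved that Gaussian networks are universal approximators, and proposed that the number of nodes needed for a given mapping be estimated from its spectrum by Shannon's sampling theorem. A precise way to do this is to split the mapping into octave bands, sample each band, and count the significant samples. One half of the proposal is now a theorem. By the Jackson inequalities of Kyriazis and Petrushev ([2]) and of Hangelbroek and Ron ([3]), networks with free widths need essentially no more nodes than there are significant samples.

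The other half asks how many fewer nodes may suffice. It is hard because large weights can cancel, so that a network may oscillate much faster than any of its nodes and may live far from all of its centers. What is needed is a Bernstein inequality, like that of Pekarskii for rational functions ([4]):

$$\|g\|_{B^s_\tau}\le C\,m^{\kappa s/n}\,\|g\|_p,\qquad \frac1\tau=\frac sn+\frac1p. \tag{1}$$

This says that a network $g$ with $m$ nodes has only about $m^\kappa$ significant samples. Kyriazis and Petrushev asked whether (1) holds with $\kappa=1$ ([2]; see [5] for the history). Nielsen ([5]) recently showed that $\kappa\ge(n+1)/2$ is necessary, and recorded the case $n=1$ as open. We know of no earlier upper bound for $\kappa$ when $n\ge2$. The existing converse results concern separated centers ([6]), a fixed width on the line ([7]), or piecewise analytic targets ([8]).

In this paper we find the exact exponent for every $n\ge2$, $s>0$ and $1<p\le\infty$, with no logarithmic loss. It is $\kappa=n$ for free widths (Theorem 1), and $\kappa=1+n/2$ for a shared width, which is the architecture of [1] (Theorem 2). Both exceed the lower bound of [5]. Corollary 3 gives the resulting estimate for an individual mapping.

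The main observation behind Theorem 1 is that the restrictions of a network to all lines of one direction lie in a single $m$-dimensional space. We show that such a space oscillates essentially on only $O(m)$ dyadic intervals. The network is then confined to the $O(m^n)$ intersections of $n$ families of slabs. The one-dimensional input is Theorem 4, which we prove with the heat equation.

Several tools are borrowed. The selection by random signs is Nikishin's ([9]). The finite rank identity in Theorem 2 underlies the theory of Hankel forms on Fock space ([10]). Heat flow was used to count zeros of Gaussian sums in [11], and our cutoff representation is modeled on Dyn'kin's treatment of rational functions ([12]). From [5] we take the use of moments to locate Fourier energy, and the idea of placing nodes on a shrinking circle, sketched there for one harmonic and a rational kernel.

## MAIN RESULTS

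Define

$$\Sigma_m=\Big\{g\ \Big|\ g(x)=\sum_{i=1}^m c_i\,e^{-w_i|x-t_i|^2},\ c_i\in\mathbb R,\ w_i>0,\ t_i\in\mathbb R^n\Big\},$$

and let $\Sigma_m^0$ be the subset with $w_1=\dots=w_m$. Throughout, $1<p\le\infty$, $s>0$ and $1/\tau=s/n+1/p$. Positive constants $c,C$ never depend on $m$ or on the network, and $\asymp$ denotes equality up to such constants.

Fix a real even Schwartz function $\varphi$ with $\hat\varphi$ supported in $1/2\le|\xi|\le2$ and $\sum_{j\in\mathbb Z}\hat\varphi(2^{-j}\xi)^2=1$ for $\xi\ne0$. Write $\varphi_j=2^{jn}\varphi(2^j\cdot)$, and similarly for other kernels. By Shannon's theorem the band $\varphi_j*f$ is determined by its values on $2^{-j}\mathbb Z^n$. We call

$$a_{jk}(f)=2^{-jn/p}(\varphi_j*f)(2^{-j}k),\qquad j\in\mathbb Z,\ k\in\mathbb Z^n,$$

the *samples* of $f$, and write $a_N^*(f)$ for the decreasing rearrangement of their moduli. The Plancherel–Pólya inequality ([13],[14]) states that $\|\varphi_j*f\|_q^q\asymp2^{-jn}\sum_k|(\varphi_j*f)(2^{-j}k)|^q$ for $0<q<\infty$. Hence the homogeneous Besov quasi-norm satisfies

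$$\|f\|_{B^s_\tau}:=\Big(\sum_j2^{js\tau}\|\varphi_j*f\|_\tau^\tau\Big)^{1/\tau}\asymp\|a(f)\|_{\ell^\tau}. \tag{2}$$

It is finite for Schwartz functions because $p>1$. We also have

$$a_N^*(f)\le CN^{-1/p}\|f\|_p. \tag{3}$$

This is clear for $p=\infty$. For $p<\infty$, attach to $(j,k)$ the cube $Q=2^{-j}(k+[0,1)^n)$. Then $|a_{jk}|\le C|Q|^{1/p}\inf_Q\mathcal Mf$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. The number of samples exceeding $\lambda$ is $\int\sum|Q|^{-1}1_Q$, summed over their cubes. Summing a geometric series at each point bounds this by $C\lambda^{-p}\int(\mathcal Mf)^p$, which gives (3).

Finally, summing the smaller of the two bounds for $a_N^*$ given by (2) and (3) yields

$$\|f\|_{B^r_q}\le C\|f\|_{B^s_\tau}^{r/s}\,\|f\|_p^{1-r/s},\qquad0<r<s,\quad\frac1q=\frac rn+\frac1p. \tag{4}$$

So an inequality (1) for one value of $s$ implies it for all smaller values.

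**Theorem 1.** *Let $n\ge2$, $1<p\le\infty$ and $s>0$. Then*

$$\sup_{0\ne g\in\Sigma_m}\frac{\|g\|_{B^s_\tau}}{\|g\|_p}\asymp m^s.$$

**Proof.** We use one fact about the line, which is proved independently in Corollary 5. Let $\psi$ be a Schwartz function on $\mathbb R$ with $\hat\psi$ compactly supported in $\mathbb R\setminus\{0\}$. For a dyadic interval $I$ of length $2^{-j}$, put $c_I(f)=|I|^{1/p}\sup_I|\psi_j*f|$. If $1<p<\infty$, $0<\rho\le1$ and $f$ is a network on $\mathbb R$ with $m$ nodes, then

$$\sum_Ic_I(f)^\rho\le C\,m^{1-\rho/p}\|f\|_p^\rho. \tag{5}$$

*Step 1: one exceptional set serves all choices of weights.* Let $V$ be the span of $m$ Gaussians on the line, and let $1<p\le2$, $\varepsilon>0$ and $0<\eta\le1$. We claim that there is a family $\mathcal B$ of at most $C_\varepsilon m\eta^{-\varepsilon}$ dyadic intervals such that

$$\#\{I\notin\mathcal B:\ c_I(f)\ge\lambda\}\le(\eta\|f\|_p/\lambda)^p\qquad\text{for all }f\in V,\ \lambda>0. \tag{6}$$

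Start with $\mathcal B$ empty. Whenever (6) fails, rescaling gives $f_i\in V$ and a finite nonempty family $\mathcal S_i$, disjoint from $\mathcal B$, with $c_I(f_i)\ge1$ on $\mathcal S_i$ and $\|f_i\|_p^p\le\eta^{-p}\#\mathcal S_i$. Add $\mathcal S_i$ to $\mathcal B$ and repeat.

At any stage let $M=\#\mathcal B$, and let $F=\sum\pm f_i$ with independent random signs. Since $p\le2$,

$$\mathbb E\|F\|_p^p\le\sum_i\|f_i\|_p^p\le\eta^{-p}M.$$

Each $c_I$ is a seminorm. Reversing the sign of $f_i$ therefore shows that $c_I(F)\ge1$ with probability at least $1/2$ when $I\in\mathcal S_i$. Hence, with probability at least $1/3$, this holds for at least $M/4$ intervals. With probability at least $3/4$ we have $\|F\|_p^p\le4\eta^{-p}M$. Choose signs for which both events occur. As $F\in V$ still has only $m$ nodes, (5) gives

$$M\le C\,m^{1-\rho/p}\eta^{-\rho}M^{\rho/p}.$$

For small $\rho$ this implies $M\le C_\varepsilon m\eta^{-\varepsilon}$. So the process stops, and the claim follows.

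*Step 2: the upper bound for $1<p\le2$.* By (4) we may assume $\tau\le p/2$. Then $s\tau=n(1-\tau/p)\ge1$. Let $g\in\Sigma_m$ with $\|g\|_p=1$, and fix $0<\varepsilon<1/(2s)$.

Choose $2n-1$ unit vectors, any $n$ of which are linearly independent. A nonzero $\xi$ is orthogonal to at most $n-1$ of them. A partition of unity therefore gives $\varphi=\sum_S\varphi^S$, where $S$ runs over the $n$-element subsets of these vectors and $\widehat{\varphi^S}$ is smooth with compact support in $\{\xi:e\cdot\xi\ne0\text{ for all }e\in S\}$. Choose $\psi$ as above so that $\hat\psi(e\cdot\xi)=1$ for every $S$, every $e\in S$ and every $\xi$ in that support.

For $x'\perp e$ we have

$$g(x'+ye)=\sum_i\tilde c_i(x')\exp\big(-w_i(y-e\cdot t_i)^2\big).$$

Thus all restrictions of $g$ to lines parallel to $e$ lie in one space $V_e$ of the kind considered in Step 1. Apply that step to $V_e$ with $\eta=2^{-k}$, $k\ge1$. Let $E_{e,j,k}\subset\mathbb R$ be the union of the resulting intervals of length $2^{-j}$, and let $\nu_{jk}$ be the number of these intervals, summed over all $2n-1$ directions. Then

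$$\sum_j\nu_{jk}\le Cm2^{k\varepsilon}. \tag{7}$$

Fix $S$ and $j$, and put $F=\varphi_j^S*g$. For $e\in S$, let $h$ be the convolution of $g$ with $\psi_j$ along the direction $e$. Then $F=\varphi^S_j*h$ and $\|h\|_p\le C$. Write $h=h'+h''$, where $h'$ is the restriction of $h$ to the slabs $\{x: e\cdot x\in E_{e,j,k}\}$.

Applying (6) on each line and integrating over $x'$ gives $|\{|h''|>\lambda\}|\le(2^{-k}/\lambda)^p$. Since $L^{p,\infty}$ is normable, $\|\varphi_j^S*h''\|_{p,\infty}\le C2^{-k}$.

At points with $\operatorname{dist}(e\cdot x,E_{e,j,k})\ge2^{k\varepsilon-j}$, only the part of $\varphi_j^S$ outside the ball of radius $2^{k\varepsilon-j}$ contributes to $\varphi_j^S*h'$. That part has $L^1$ norm at most $C2^{-k}$, because $\varphi^S$ is a Schwartz function.

These estimates hold for each $e\in S$. Therefore

$$\|F1_{\mathbb R^n\setminus U_k}\|_{p,\infty}\le C2^{-k},\qquad U_k=\bigcap_{e\in S}\{x:\operatorname{dist}(e\cdot x,E_{e,j,k})<2^{k\varepsilon-j}\}. \tag{8}$$

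The same bound holds for $k=0$ with $U_0=\emptyset$. Since the vectors of $S$ are independent, $|U_k|\le C(\nu_{jk}2^{k\varepsilon-j})^n$.

By (8), $F$ vanishes almost everywhere outside $\bigcup_kU_k$. On each set $A=U_k\setminus U_{k-1}$ we use Kolmogorov's inequality $\int_A|F|^\tau\le C|A|^{1-\tau/p}\|F1_A\|_{p,\infty}^\tau$. This gives

$$2^{js\tau}\|\varphi^S_j*g\|_\tau^\tau\le C\sum_{k\ge1}2^{-k\tau}(\nu_{jk}2^{k\varepsilon})^{s\tau}.$$

Now sum over $j$ and $S$. Since $s\tau\ge1$, (7) yields

$$\|g\|_{B^s_\tau}^\tau\le Cm^{s\tau}\sum_{k\ge1}2^{-k\tau(1-2\varepsilon s)}\le Cm^{s\tau}.$$

*Step 3: the upper bound for $2<p\le\infty$.* Since $n\ge2$, there is an integer $r\ge1$ with $1/q:=1/p+r/n\in[1/2,1)$. By (4) we may assume $s>r$. A derivative $\partial^\alpha g$ of order $r$ is a limit, in the Schwartz space, of difference quotients belonging to $\Sigma_{2^rm}$. So Step 2 applies to it, with $(q,s-r)$ in place of $(p,s)$.

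We use two standard facts ([14]): the equivalence $\|g\|_{B^s_\tau}\asymp\sum_{|\alpha|=r}\|\partial^\alpha g\|_{B^{s-r}_\tau}$, and the embedding $\|\partial^\alpha g\|_q\le C\|g\|_{B^r_q}$ for $|\alpha|=r$ and $1<q\le2$. Together with (4) they give

$$\|g\|_{B^s_\tau}\le Cm^{s-r}\sum_{|\alpha|=r}\|\partial^\alpha g\|_q\le Cm^{s-r}\|g\|_{B^s_\tau}^{r/s}\|g\|_p^{1-r/s}.$$

The left side is finite, so $\|g\|_{B^s_\tau}\le Cm^s\|g\|_p$.

*Step 4: the lower bound.* Suppose that a Schwartz function $g$ satisfies, for some $v\ge1$ and some large $\Omega$,

$$\|g\|_\infty\le C,\qquad\|g\|_1\le Cv,\qquad\|\nabla g\|_2^2\ge c\,\Omega^2v,\qquad\|\Delta g\|_2^2\le C\Omega^4v. \tag{9}$$

The frequencies $|\xi|<\Omega/A$ and $|\xi|>A\Omega$ contribute at most $C\Omega^2v/A^2$ to $\int|\xi|^2|\hat g|^2$. Taking $A$ large, we find $j\ge0$ with $2^j\asymp\Omega$ and $\|\varphi_j*g\|_2^2\ge cv$.

Put $N=v\Omega^n$. The values of $\varphi_j*g$ on $2^{-j}\mathbb Z^n$ are bounded by $C$, their moduli have sum at most $CN$, and their squares have sum at least $cN$. So at least $cN$ of them have modulus at least $c$. Since $\|g\|_p\le Cv^{1/p}$, we conclude that

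$$|a_{jk}(g)|\ge cN^{-1/p}\|g\|_p\quad\text{for at least }cN\text{ values of }k. \tag{10}$$

By (2), this implies $\|g\|_{B^s_\tau}\ge cN^{s/n}\|g\|_p$.

Now let $G(x)=e^{-|x|^2}$ and let $T_{m-1}$ be the Chebyshev polynomial. The function

$$g=G\cdot T_{m-1}(2G-1)=G\cos\big((m-1)\vartheta(|x|)\big),\qquad\vartheta(r)=2\arccos e^{-r^2/2},$$

is a linear combination of $G,G^2,\dots,G^m$, so $g\in\Sigma_m$. We have $|g|\le G$ and $\vartheta(0)=0$. The function $\vartheta'(r)=2r(e^{r^2}-1)^{-1/2}$ is positive and bounded, and has bounded derivative. Using $|\sin((m-1)\vartheta(r))|\le Cmr$ for the first-order term of the radial Laplacian, we get $|\Delta g|\le Cm^2(1+|x|)^2G$. The Riemann–Lebesgue lemma gives $\|\nabla g\|_2^2\ge cm^2$ for large $m$.

Thus (9) holds with $v=1$ and $\Omega=m$, so that $N=m^n$. A single Gaussian takes care of bounded $m$. This proves Theorem 1. ∎

When all nodes have the same width, we obtain a different exponent.

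**Theorem 2.** *Let $n\ge2$, $1<p\le\infty$ and $s>0$. Then*

$$\sup_{0\ne g\in\Sigma^0_m}\frac{\|g\|_{B^s_\tau}}{\|g\|_p}\asymp m^{s(1/2+1/n)}.$$

**Proof.** A dilation changes the quotient by at most a bounded factor, so we take all $w_i=1$.

*Step 1: the network occupies volume $O(m)$.* Let $Q=[-\frac12,\frac12]^n$. For a function $h$, let $[h]$ denote the $\ell^\tau$ quasi-norm of the sequence $\|h\|_{L^p(k+Q)}$, $k\in\mathbb Z^n$. We claim that

$$[g]\le Cm^{1/\tau-1/p}\|g\|_p=Cm^{s/n}\|g\|_p. \tag{11}$$

By the parallelogram law, for every $y\in\mathbb R^n$,

$$F_y(x):=g\Big(\frac{x+y}2\Big)e^{-|x-y|^2/4}=\sum_{i=1}^mc_i\,e^{-|y-t_i|^2/2}\,e^{-|x-t_i|^2/2}.$$

So all the functions $F_y$ lie in one space of dimension at most $m$.

Put $b_k=\|g\|_{L^p(k+Q)}$. Call $k$ *dominant* if $b_l\le b_ke^{|l-k|}$ for all $l$. For dominant $k$ we have $b_k>0$, and the definition of $F_k$ gives

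$$\|F_k\|_{L^p(k+2Q)}\ge c\,b_k,\qquad\|F_k\|_{L^p(l+2Q)}\le Cb_k\,e^{|l-k|/2-|l-k|^2/8}.$$

Let $Y$ be a maximal $R$-separated set of dominant points. If $R$ is a large constant, the functions $F_k/b_k$, $k\in Y$, are linearly independent. Indeed, given a nontrivial finite combination, let $l$ carry the coefficient of largest modulus. On $l+2Q$, that term has larger norm than all the others together. Hence $\#Y\le m$.

For any $i\in\mathbb Z^n$, a point $l$ maximizing $b_le^{-|l-i|}$ is dominant, and so lies within distance $R$ of $Y$. It follows that $b_i\le e^{2R}\max_{k\in Y}b_ke^{-|i-k|}$. Therefore $\sum_ib_i^\tau\le C\sum_{k\in Y}b_k^\tau$, and Hölder's inequality gives (11).

*Step 2: the upper bound.* Erdélyi ([7]) proved that $\|f^{(r)}\|_{L^p(\mathbb R)}\le C_{p,r}\,m^{r/2}\|f\|_{L^p(\mathbb R)}$ for every real linear combination $f$ of $m$ real translates of $e^{-x^2}$. Fix an even integer $r>s$. Apply this inequality on lines parallel to the $i$-th axis, and apply (11) to the difference quotients converging to $\partial_i^rg$. We obtain

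$$[\partial_i^rg]\le Cm^{s/n+r/2}\|g\|_p.$$

We have $\|h\|_\tau\le[h]$. Also $[\omega_j*h]\le C[h]$ for $j\ge0$ and any fixed Schwartz function $\omega$, since for every $A$,

$$\|\omega_j*h\|_{L^p(k+Q)}\le C_A\sum_l(1+|k-l|)^{-A}\|h\|_{L^p(l+Q)}.$$

With $\hat\omega=\pm\hat\varphi/\sum_i\xi_i^r$ we can write $\varphi_j*g=2^{-jr}\sum_i\omega_j*\partial_i^rg$. Consequently

$$\|\varphi_j*g\|_\tau\le C\min\{1,(2^{-j}\sqrt m)^r\}\,m^{s/n}\|g\|_p,\qquad j\ge0.$$

For $j<0$ we use $|\varphi_j*g(x)|\le C_A\sum_kb_k2^{jn}(1+2^j|x-k|)^{-A}$. For large $A$ and $\tau\le1$, this gives $2^{js}\|\varphi_j*g\|_\tau\le C2^{jn(1-1/p)}[g]$. Summing over $j$ proves $\|g\|_{B^s_\tau}\le Cm^{s/2+s/n}\|g\|_p$ when $\tau\le1$. The remaining values of $s$ follow from (4).

*Step 3: the lower bound.* Write $x=(z,x'')\in\mathbb C\times\mathbb R^{n-2}$. It suffices to consider $m=2L^2+1$ with $L$ a large integer. Let $\zeta=e^{2\pi i/m}$, and place the centers at $t_l=(\delta\zeta^l,0)$, $0\le l<m$. For $0\le k\le L^2$ and $0<\delta\le1$,

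$$\frac1m\sum_l\zeta^{lk}e^{2t_l\cdot x}=\sum_{\substack{a,b\ge0\\a-b\equiv k\ (\mathrm{mod}\ m)}}\frac{\delta^{a+b}z^a\bar z^b}{a!\,b!}=\frac{\delta^kz^k}{k!}+O\big(\delta^{k+1}e^{2|z|}\big).$$

The same centers serve all these $k$. Multiply by $k!\,\delta^{-k}e^{-|x|^2}$, take real parts and let $\delta\to0$. This shows that every linear combination of the functions $\operatorname{Re}(z^k)e^{-|x|^2}$, $k\le L^2$, is an $L^p$ limit of networks with $m$ nodes and all $w_i=1$.

For $1\le\nu\le L$, let $h_\nu$ be the positive multiple of $\operatorname{Re}(z^{\nu^2})e^{-|x|^2}$ with maximum $1$, and put $g=\sum_\nu h_\nu$. The function $\nu^2\log r-r^2$ has its maximum at $r=\nu/\sqrt2$. Its second derivative is at most $-2$ everywhere, and at least $-4$ to the right of the maximum. Hence

$$|h_\nu(x)|\le e^{-(|z|-\nu/\sqrt2)^2-|x''|^2},\qquad\int|x|^{2a}h_\nu^2\,dx\asymp\nu^{1+2a}\quad(a=0,1,2).$$

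The first estimate gives $\|g\|_\infty\le C$ and $\|g\|_1\le CL^2$.

Since $\operatorname{Re}z^k$ is harmonic and homogeneous, Hecke's identity gives $\hat h_\nu(\xi)=\pi^{n/2}(-i)^{\nu^2}h_\nu(\xi/2)$. These transforms have different angular frequencies, so they are orthogonal with respect to every radial weight. Therefore

$$\int|\xi|^{2a}|\hat g|^2\,d\xi\asymp\sum_{\nu\le L}\nu^{1+2a}\asymp L^{2+2a}.$$

Thus (9) holds with $v=L^2$ and $\Omega=L$, and (10) holds with $N=L^{n+2}\asymp m^{1+n/2}$. By (3), property (10) persists, with a smaller constant, for a network close enough to $g$ in $L^p$. This proves Theorem 2. ∎

We can now estimate the number of nodes for a given mapping. Let $E_m(f)$ and $E_m^0(f)$ be the distances in $L^p(\mathbb R^n)$ from $f$ to $\Sigma_m$ and $\Sigma_m^0$.

**Corollary 3.** *Let $n\ge2$, $1<p\le\infty$, $\alpha>0$ and $f\in L^p(\mathbb R^n)$.*

*(a) If $E_m(f)=O(m^{-\alpha})$, then $a_N^*(f)=O(N^{-1/p-\alpha/n})$.*

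*(b) If $E^0_m(f)=O(m^{-\alpha})$, then $a_N^*(f)=O(N^{-1/p-\beta})$ for every $\beta<2\alpha/(n+2)$. The value $\beta=2\alpha/(n+2)$ is allowed if the approximating networks all have one fixed width.*

*(c) Both exponents are optimal. With $\kappa=n$ in case (a) and $\kappa=1+n/2$ in case (b), there is an $f$ satisfying the hypothesis for which $a_N^*(f)\ge cN^{-1/p-\alpha/\kappa}$ for all $N$.*

**Proof.** By (2) and (3), for every network $g$,

$$a_{2N}^*(f)\le CN^{-1/p}\big(\|f-g\|_p+N^{-s/n}\|g\|_{B^s_\tau}\big). \tag{12}$$

For (a), choose $g_k\in\Sigma_{2^k}$ with $\|f-g_k\|_p\le C2^{-k\alpha}$, and take $s>\alpha$. Apply Theorem 1 to the differences $g_k-g_{k-1}$ and sum, to get $\|g_k\|_{B^s_\tau}\le C2^{k(s-\alpha)}$. Now use (12) with $N\asymp2^{kn}$. The same argument, with Theorem 2 and $N\asymp2^{k(1+n/2)}$, proves (b) for a fixed width.

If the shared width varies with $m$, then Theorem 2 and (12) give

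$$a_{2N}^*(f)\le CN^{-1/p}\big(m^{-\alpha}+(m^{1+n/2}/N)^{s/n}\big).$$

For $0<\beta<2\alpha/(n+2)$, take $m\asymp N^{\beta/\alpha}$ and $s$ large.

For (c), let $g_k$, $k\ge k_0$, be the networks constructed in the lower bounds, with at most $2^k$ nodes and normalized by $\|g_k\|_p=1$. They satisfy (10) with $N\asymp2^{k\kappa}$, and in case (b) they all have $w_i=1$. Put

$$f=\sum_{k\ge k_0}2^{-k\alpha}g_k(\cdot-y_k),\qquad y_k\in\mathbb Z^n.$$

The partial sums show that $f$ satisfies the hypothesis. Integer translations permute the samples of any band $j\ge0$. So the $k$-th term has a finite set of at least $c2^{k\kappa}$ samples of modulus at least $\lambda_k=c2^{-k(\alpha+\kappa/p)}$.

All the terms are Schwartz functions. We may therefore choose the $y_k$ successively so far apart that, for $l\ne k$, the $l$-th term changes these samples by at most $2^{-l-2}\lambda_k$. Then $f$ has at least $c2^{k\kappa}$ samples of modulus at least $\lambda_k/2$, for every $k$. ∎

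**Remark.** By a linear change of variables, these results also hold for nodes $\exp(-w_i(x-t_i)^TW(x-t_i))$ with any fixed positive definite matrix $W$. They cannot hold uniformly in $W$, because one sufficiently elongated Gaussian has arbitrarily many significant samples. All our norms are taken over the whole space, and we make no claim about errors measured only on a compact set.

It remains to treat the line. There, every network can be rewritten as a sum of $O(m)$ bumps whose sizes are controlled by the norm of the network, however large its weights are.

**Theorem 4.** *Let $n=1$ and $1<p<\infty$. Every $g\in\Sigma_m$ can be written as*

$$g(x)=m^{-1/p}\|g\|_p\sum_{Q\in\mathcal F}|Q|^{-1/p}\,h_Q\Big(\frac{x-x_Q}{|Q|}\Big).$$

*Here $\mathcal F$ is a family of at most $Cm$ dyadic intervals, $x_Q$ is the midpoint of $Q$, and the $h_Q$ lie in a bounded subset of the Schwartz space which depends only on $p$.*

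**Proof.** Normalize $\|g\|_p^p=m$. In this proof $t$ denotes time. Let $K(x,t)=(4\pi t)^{-1/2}e^{-x^2/4t}$ for $t>0$, and $K=0$ for $t\le0$. After merging equal nodes and renaming the weights, we have $g=u(\cdot,0)$, where

$$u(x,t)=\sum_ic_iK(x-x_i,t-t_i),\qquad c_i\ne0,\quad t_i<0.$$

There are at most $m$ distinct *poles* $P_i=(x_i,t_i)$. Away from them, $u$ is smooth and $u_t=u_{xx}$. Moreover $u=0$ for $t\le t_*:=\min t_i$, and $u\to0$ as $|x|\to\infty$, uniformly for $t\le0$. Put $\theta(t)=|t|^{-1/(2p)}$, which is strictly increasing for $t<0$. A *path* will mean a polygonal line along which $t$ strictly decreases.

*Step 1: large values lead back to a pole.* Let $Z_0$ be a point with $t<0$ which is not a pole, and suppose $u(Z_0)>\lambda>0$. We claim that some path joins $Z_0$ to a pole with $c_i>0$ and, apart from its endpoint, lies in the bounded open set

$$O=\{t<0,\ u>\lambda\}\setminus\{\text{poles}\}.$$

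Let $\mathcal R$ consist of $Z_0$ and all points reachable from it by paths in $O$. Suppose first that $u$ is unbounded on $\mathcal R$. Then some term with $c_i>0$ takes arbitrarily large values on $\mathcal R$. This happens at points close to $P_i$, where the other terms are bounded. Since $K(\sigma x,\sigma t)\ge K(x,t)$ for $0<\sigma\le1$, the straight segment from such a point to $P_i$ completes the path.

Suppose instead that $u$ is bounded on $\mathcal R$. For small $\delta>0$ put

$$\Phi=u-\delta(t-t_*)-\delta\sum_iK(x-x_i,t-t_i+\delta^4).$$

Then $\Phi(Z_0)>\lambda$. The last term has size at least $c/\delta$ near each pole, so $\Phi<0$ on $\mathcal R$ near the poles. Hence a maximizing sequence for $\Phi$ on $\mathcal R$ has a limit point $Z$ which is not a pole.

As $\Phi$ is upper semicontinuous near $Z$, we get $u(Z)\ge\Phi(Z)\ge\sup_{\mathcal R}\Phi>\lambda$. So $Z\in O$, and all nearby points with earlier time belong to $\mathcal R$. On this half-neighborhood $\Phi$ is smooth up to $Z$ and is maximal at $Z$. Thus $\Phi_t\ge0\ge\Phi_{xx}$ at $Z$, contradicting $\Phi_t-\Phi_{xx}=-\delta$. This proves the claim.

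*Step 2: large values stay close to $O(m)$ points.* We claim that there are a constant $D$ and a set $X\subset\mathbb R$ with $\#X\le Cm$ such that

$$|u(x,t)|<\theta(t)\quad\text{whenever }t<0\text{ and }\operatorname{dist}(x,X)\ge D\sqrt{|t|}. \tag{13}$$

For $x\notin\{x_i\}$, let $\ell(x)$ be the least $y>0$ with $|u(x,-y^2)|\ge y^{-1/p}$, if there is one. The function $\ell$ is defined on a bounded set, and takes values in a compact subset of $(0,\infty)$.

Treat the sets $\{2^\nu\le\ell<2^{\nu+1}\}$ in increasing order of $\nu$. In each, select a maximal set of points at distance at least $D2^\nu$ from one another and from all points selected before. Let $X$ consist of the selected points and the $x_i$. Maximality gives (13). Two selected points $\xi,\xi'$ satisfy

$$|\xi-\xi'|\ge\tfrac D2\max\{\ell(\xi),\ell(\xi')\}. \tag{14}$$

We must count them. By symmetry it suffices to count those selected points $\xi_1<\dots<\xi_M$ for which $u$ is positive at $Z_i=(\xi_i,T_i)$, where $T_i=-\ell(\xi_i)^2$. We have $u(Z_i)=\theta(T_i)$, and $|u|<\theta$ on the segment $J_i=\{\xi_i\}\times(T_i,0)$.

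If $T_k<T_i$, the maximum of $u$ on $\{\xi_k\}\times[T_k,T_i]$ is less than $\theta(T_i)$. Apply Step 1 at $Z_i$, with $\lambda<\theta(T_i)$ larger than all these maxima and larger than $\theta(T_i)/2$. This gives a path $\Gamma_i$ from $Z_i$ to a pole of positive weight. It misses every $J_k$, and $u>\theta(T_i)/2$ on it before its endpoint.

Now modify the paths in decreasing order of $T_i$. As soon as a path meets one treated earlier, let it follow that one. The properties just listed are preserved, because $\theta$ is increasing. In addition, two paths that meet now coincide at all earlier times. Each $\Gamma_i\cup J_i$ is the graph of a continuous function $x=r_i(t)$, and $r_i\le r_k$ for $i<k$ wherever both are defined.

For $i<M$, let $T_i'$ be the latest negative time at which the graphs of $r_i$ and $r_{i+1}$ meet, or at which one of them reaches its pole. The regions

$$R_i=\{T_i'<t<0,\ r_i(t)<x<r_{i+1}(t)\}$$

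are disjoint, so at most $m$ of them contain a pole. If the two graphs do not meet at time $T_i'$, then either $i$ is the largest index of a path ending at some pole, or $i+1$ is the smallest. This accounts for at most $2m$ further indices.

Consider any remaining $i$. The region $R_i$ contains no pole, and its two sides meet at a tip. If the tip is a pole, it has positive weight and both sides approach it along straight segments. In that case $u\to+\infty$ at the tip within $R_i$. Define

$$H(x,t)=A\int_0^\infty e^{-\mu x+\mu^2t}\mu^{1/p-1}\,d\mu,\qquad t<0,$$

with $A$ chosen so that $H(0,t)=2\theta(t)$. This is a positive solution of the heat equation, and $H(x,t)\to Cx^{-1/p}$ as $t\to0$ for $x>0$. Let $y=\max\{\ell(\xi_i),\ell(\xi_{i+1})\}$. On both sides of $R_i$ we have

$$u(x,t)+H(x-\xi_i,t)+H(\xi_{i+1}-x,t)\ge\tfrac12y^{-1/p}.$$

By the minimum principle this holds throughout $R_i$. Let $t\to0$ and use (14). If $D$ is a sufficiently large constant, then $g\ge\frac14y^{-1/p}$ on the interval of length $y$ in the middle of $(\xi_i,\xi_{i+1})$. Hence $\int_{\xi_i}^{\xi_{i+1}}|g|^p\ge4^{-p}$. Since $\|g\|_p^p=m$, we obtain $M\le1+3m+4^pm$, which proves the claim.

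*Step 3: only $O(m)$ boxes are exceptional.* For a dyadic interval $Q$, let $Q^*$ be the closed concentric interval of length $(30D+10)|Q|$, and put

$$B_Q=\{|x-x_Q|\le|Q|,\ -16|Q|^2\le t\le-|Q|^2/4\}.$$

Call $Q$ *regular* if $Q^*\times[-25|Q|^2,-|Q|^2/4]$ contains no pole, and $X\cap Q^*$ is empty or has diameter at most $|Q|$. Let $\mathcal F$ be the family of the other dyadic intervals.

Each pole violates the first condition for a bounded number of $Q$. If the second condition fails, then $\sum_{J\subset Q^*}|J|/|Q|>1$, where $J$ runs over the gaps between consecutive points of $X$. For a fixed gap, $\sum_{Q:\,J\subset Q^*}|J|/|Q|\le C$ by a geometric series. Hence $\#\mathcal F\le Cm$.

We claim that

$$|u|\le C|Q|^{-1/p}\quad\text{on }B_Q\text{ for every regular }Q. \tag{15}$$

Rescale so that $|Q|=1$ and $x_Q=0$. The points with $|x|\le10D+5$ and $\operatorname{dist}(x,X)<5D$ lie in one interval of length $10D+1$. So for $R=2$ or for $R=10D+5$, (13) gives $|u|\le2$ on

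$$\{R-1\le|x|\le R\}\times[-25,-1/4].$$

On $[-R,R]\times[-25,-1/4]$, subtract from $u$ the solution of the heat equation with the same lateral values and with affine initial values matching them at the corners. That solution is bounded by $2$. The difference $\tilde u$ has zero lateral values, and $|\tilde u|\le4$ for $R-1\le x\le R$.

We now use the observability inequality for the heat equation ([15]). It bounds the $L^2$ norm, at the end of a time interval, of any solution with zero Dirichlet data by a constant times its space-time $L^2$ norm over any fixed nonempty open subinterval. Thus

$$\int_{-R}^R\tilde u(x,-20)^2\,dx\le C\int_{-25}^{-20}\!\int_{R-1}^R\tilde u^2\,dx\,dt\le C.$$

The smoothing property of the heat equation then gives $|\tilde u|\le C$ for $-16\le t\le-1/4$. This proves (15).

*Step 4: the representation.* Take a smooth partition of unity $\{\chi_Q\}$ on $\{t<0\}$, with $\chi_Q$ supported in $B_Q$ and $|\partial_x^a\partial_t^b\chi_Q|\le C_{ab}|Q|^{-a-2b}$. Put $\chi=1-\sum_{Q\in\mathcal F}\chi_Q$. Then $\chi$ vanishes near every pole and equals $1$ near $t=0$. So $\chi u$ is smooth and bounded, vanishes for $t\le t_*$, and satisfies

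$$(\partial_t-\partial_x^2)(\chi u)=(\chi_t+\chi_{xx})u-2(\chi_xu)_x.$$

Duhamel's formula gives

$$g(x)=\iint\big[K(x-\xi,-t)(\chi_t+\chi_{\xi\xi})-2K_x(x-\xi,-t)\chi_\xi\big]\,u(\xi,t)\,d\xi\,dt.$$

The integrand is supported in $\bigcup_{Q\in\mathcal F}B_Q$. It is also supported in the union of the regular boxes, where $|u|\le C\theta$ by (15). Divide the domain of integration into disjoint pieces, one inside each $B_Q$ with $Q\in\mathcal F$. After rescaling, each piece contributes $|Q|^{-1/p}h_Q((x-x_Q)/|Q|)$. Here $h_Q$ is an integral of $K(\cdot-\xi,t)$ and $K_x(\cdot-\xi,t)$ against densities bounded by $C$, over $|\xi|\le1$ and $1/4\le t\le16$. Such functions form a bounded subset of the Schwartz space. This proves Theorem 4. ∎

**Corollary 5.** *Let $n=1$ and $1<p<\infty$. Then (5) holds, and $\|g\|_{B^s_\tau}\le Cm^s\|g\|_p$ for all $g\in\Sigma_m$ and $s>0$.*

**Proof.** For $h$ in a bounded subset of the Schwartz space and any $A$, we have

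$$|\psi_j*h(x)|\le C2^{-jA}(1+|x|)^{-A}\quad(j\ge0),\qquad|\psi_j*h(x)|\le C2^j(1+2^j|x|)^{-A}\quad(j<0).$$

Since $p>1$, it follows that $\sum_Ic_I(h)^\rho\le C$. The same bound holds for translates of $h$ and for their $L^p$-normalized dyadic dilates. For $\rho\le1$ this sum is subadditive in $h$, so Theorem 4 gives (5). Taking $\psi=\varphi$ and $\rho=\tau$ gives the second assertion when $\tau\le1$, and (4) gives it for the other values of $s$. ∎

**Remark.** On the line, this inequality matches the Jackson inequality $E_m(f)\le Cm^{-s/n}\|f\|_{B^s_\tau}$ of [2]. So the samples of $f$ determine its power rate of approximation by networks with free widths. For $n\ge2$ the two inequalities cannot match, and Theorem 1 gives the exact size of the gap.

## CONCLUSIONS

We have determined how far the sampling estimate proposed in [1] can overstate the size of a Gaussian network. At the level of exponents, a mapping on $\mathbb R^n$, $n\ge2$, with $N$ significant samples requires at least $N^{1/n}$ nodes with free widths, and at least $N^{2/(n+2)}$ nodes with a shared width. The first bound is attained by concentric nodes, and the second by nodes on a small circle. The two exponents agree in the plane and differ in every higher dimension. It would be of interest to find the corresponding bound when the number of distinct widths is prescribed between $1$ and $m$.
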